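\documentclass[oneside,reqno,english]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amssymb}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{alg}[thm]{Algorithm}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\err}{\mathrm{err}}

\begin{document}
\title[The cost of determinism]{Partial data communication and the cost of
determinism in distributed convex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pang's distributed Dykstra's algorithm is deterministic, and lets the nodes
exchange a few coordinates at a time. We find how many bits a deterministic
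algorithm has to exchange on the problem that it solves. Suppose $n$ nodes
minimize the average of their Lipschitz convex functions on $\R^m$, plus a
regularizing quadratic, to accuracy $\epsilon$. If $m$ exceeds a fixed power
of $1/\epsilon$, then the answer is of order $nm/\sqrt{\epsilon}$, up to the
logarithm of the diameter of the graph. The lower bound allows arbitrary
messages and unlimited local computation. On large networks, random sampling or
a broadcast channel can reduce the number of bits by a polynomial factor.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Let $\mathcal{G}=(\mathcal{V},\mathcal{E})$ be a connected graph of diameter
$\Delta$ on the nodes $\mathcal{V}=\{1,\dots,n\}$, where $n\geq2$. Node $i$
holds a convex $1$-Lipschitz function $f_i:\R^m\to\R$ that is unknown to the
other nodes. By sending messages along the edges, the nodes are to solve
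\begin{equation}
\min_{x\in\R^m}\Phi(x):=f(x)+\tfrac12\|x\|^2,\qquad\text{where }
f:=\frac1n\sum_{i\in\mathcal{V}}f_i.\label{eq:P}
\end{equation}
This is the regularized problem of \cite{Pan18b}, divided by $n$ and centered
at the origin. A point $\hat x$ has \emph{accuracy} $\epsilon$ if
$\Phi(\hat x)\leq\min\Phi+\epsilon$. We ask how many bits must be sent to find
such a point.

\subsection{Dykstra's algorithm and partial data communication}

The distributed Dykstra's algorithm of \cite{Pan18a} solves \eqref{eq:P} by
block coordinate ascent on the dual. One of its attractions is that it is
deterministic, whereas many asynchronous methods sample the nodes at random.
It was extended to subdifferentiable functions in \cite{Pan18b}, and
convergence rates were given in \cite{Pan18c}.

The paper \cite{Pan18b} also observes that two neighbors may exchange only some
of their $m$ coordinates, so that computations need not wait for a whole vector
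to arrive. One may hope that such partial messages also reduce the total
traffic. A node might use its spare time to choose the most useful coordinates,
or to encode its data in some better way, and nodes with little to report might
stay silent. We shall see that, in the worst case, no deterministic scheme of
this kind gains more than a logarithmic factor over sending whole vectors.

\subsection{Lower bounds in distributed optimization}

One line of work counts rounds of communication. Arjevani and Shamir
\cite{AS15} proved that $\Omega(1/\sqrt\epsilon)$ rounds are needed for
nonsmooth strongly convex problems, and the dependence on the network was
studied in \cite{SBB18,KBGF24}. These results assume that the iterates stay in
the span of certain locally computed vectors. They do not say how long the
messages must be, or how many nodes must take part in a round. Lower bounds for
compressed communication, such as \cite{HHY23}, restrict the form of the
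algorithm and use a worst case compressor; see \cite[Section 5]{CMR26} for a
recent discussion.

A second line counts oracle calls, and contains the result closest to ours.
Woodworth and Srebro \cite{WS16} showed that deterministic methods need
$\Omega(n/\sqrt\epsilon)$ calls to the gradient and proximal oracles of the
summands, while randomized methods need only about $n+\sqrt{n/\epsilon}$. This
does not give a bound on communication, since a node knows its whole function
and can report things that no such oracle reveals. Indeed, the analogous bound
is false for a broadcast channel (Proposition \ref{prop:broadcast}).

A third line counts the bits sent by arbitrary protocols. Tsitsiklis and Luo
\cite{TL87} proved a lower bound of order $m\log(1/\epsilon)$ for two nodes.
Korhonen and Alistarh \cite{KA21} obtained bounds of order $nm$ times a
logarithm for $n$ nodes. These amount to one accurate vector per node. The
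papers \cite{VWW20,GLP24} treat linear systems, linear programs and related
problems in terms of the bit length of the data.

\subsection{Main contribution of this paper}

We work with the following model.

\begin{defn}\label{def:protocol}
(Protocols) A \emph{deterministic protocol} on $\mathcal{G}$ proceeds in steps,
and in each step one bit crosses one edge. The \emph{transcript} is the string
of all bits sent so far. The \emph{view} $\pi_i$ of node $i$ is the string of
those bits that $i$ has sent or received. We require the following.
\begin{enumerate}
\item[(a)] The transcript determines whether the protocol stops and, if not,
the edge and direction of the next step.
\item[(b)] The view $\pi_i$ determines whether $i$ sends or receives in its next
step. Each bit sent by $i$ is a function of $f_i$ and $\pi_i$.
\item[(c)] The output $\hat x$ is a function of $f_1$ and the final transcript.
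\end{enumerate}
The \emph{cost} of the protocol is the largest number of steps over all inputs.
\end{defn}

The functions in (a)--(c) are arbitrary. Any pattern of activations, delays and
failing edges that does not depend on the inputs can be built into them. So the
model covers the algorithm of \cite{Pan18b} when the coordinates are sent in
finite precision. If the timing or the origin of a message is used to tell a
node something about the inputs, then that information has to be written out as
bits.

\begin{thm}\label{thm:main}
(Deterministic communication complexity) There are absolute constants $c,C>0$
such that the following hold for every connected graph $\mathcal{G}$ with
$n\geq2$ nodes and all $\epsilon\in(0,c]$.
\begin{enumerate}
\item[(i)] If $m\geq C\epsilon^{-13/2}$, then every deterministic protocol that
solves \eqref{eq:P} to accuracy $\epsilon$ has cost at least
$c\,nm/\sqrt\epsilon$.
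\item[(ii)] For every $m$, some deterministic protocol solves \eqref{eq:P} to
accuracy $\epsilon$ with cost at most $C\log(1+\Delta)\,nm/\sqrt\epsilon$.
\end{enumerate}
\end{thm}

Thus the complexity is $\Theta(nm/\sqrt\epsilon)$ on graphs of bounded diameter,
such as a server with its clients. A typical node has to handle the equivalent
of $1/\sqrt\epsilon$ whole vectors. The condition on $m$ does not involve $n$.
Some such condition is needed, because cutting plane methods use a number of
bits that is polynomial in $m$ and $\log(1/\epsilon)$ \cite{TL87}.

We outline the proof of (i). Half of the nodes hold a matrix $W$, and their
functions keep $x$ near the points $W^Tu$. Every other node $p$ holds a matrix
$A_p$ and the function $\frac12\|A_px\|$. The solution then depends on the
products $A_pW^T$, which no node knows. An adversary lets the protocol send a
small multiple of $nm$ bits. It then changes one row of $A_pW^T$ at most of the
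nodes $p$, \emph{without changing any bit that has been sent}. Each change adds
a link to a chain of equations in $u$ and moves the solution. This can be done
about $1/\sqrt\epsilon$ times.

The chain goes back to the resisting oracles of \cite{NY83}, and the idea of
giving each link only to the summands that have not been examined is from
\cite{WS16}. Playing a query adversary against a protocol is in the spirit of
the simulation theorem of Raz and McKenzie \cite{RM99}. The new step is to show
that the change is possible whatever the bits encode.

\subsection{Other contributions of this paper}

The same adversary handles the problem without the regularizer, and the smooth
problem.

\begin{thm}\label{thm:other}
(Other function classes) There are absolute constants $c,C>0$ such that the
following hold for every connected graph with $n\geq2$ nodes.
\begin{enumerate}
\item[(i)] Let $\epsilon\in(0,c]$ and $m\geq C\epsilon^{-13}$. The least cost of
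a deterministic protocol that minimizes $f$ over the unit ball to accuracy
$\epsilon$ lies between $c\,nm/\epsilon$ and $C\log(1+\Delta)\,nm/\epsilon$.
\item[(ii)] Let $L\geq C$ and $m\geq CL^{13/2}$. Suppose that the $f_i$ in
\eqref{eq:P} are instead convex functions whose gradients are $L$-Lipschitz and
bounded in norm by $L$. A deterministic protocol that reaches accuracy $1/7$
whenever the minimizer lies in the unit ball has cost at least $c\,nm\sqrt L$.
\end{enumerate}
\end{thm}

In Subsection \ref{subsec:escape}, we show that Theorem \ref{thm:main}(i) needs
both determinism and communication along edges. For example, let
$1/\epsilon\leq n\leq m$. A greedy form of the subdifferentiable Dykstra's
algorithm solves \eqref{eq:P} with $O(nm\log^2(1/\epsilon))$ broadcast bits. On
a star, random sampling needs only $O(m\epsilon^{-1}\log(1/\epsilon))$ bits.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of
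a matrix, and $d(\cdot,S)$ for the distance to a set $S$ in these norms. A
Lipschitz function of a matrix is Lipschitz for the operator norm, and hence for
the Frobenius norm too. The matrix $A[s\leftarrow a]$ is $A$ with row $s$
replaced by $a^T$.

Let $\gamma$ be the Gaussian law $N(0,I/m)$ on $\R^m$, and let $\gamma^K$ be the
law of a $K\times m$ matrix with independent rows of law $\gamma$. The mean of
$\psi$ under a law $\nu$ is $\nu(\psi)$. Relative entropy is denoted by $\KL$,
and $\Ent(F)=\gamma^K(F\ln F)$ for a probability density $F$ with respect to
$\gamma^K$.

\section{Two lemmas for one node}\label{sec:lemmas}

In this section and the next, $k$ is a positive integer, and
\begin{equation}
\delta:=10^{-8}k^{-2},\quad K:=k\delta^{-4},\quad m\geq4K\delta^{-2},\quad
b:=\lfloor m/200\rfloor,\quad\rho:=\tfrac1{100}.\label{eq:params}
\end{equation}
The condition on $m$ reads $m\geq C_0k^{13}$ for an absolute constant $C_0$. We
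make no attempt to optimize constants.

We need the following standard results. Parts (1)--(3) are in \cite{Led01}.
Part (4) is the integrated form of the reverse logarithmic Sobolev inequality
\cite[Theorem 5.5.2]{BGL14}, and part (5) is Gordon's theorem
\cite[Theorem 5.32]{Ver12}.

\begin{prop}\label{prop:gauss}
(Gaussian inequalities) Let $\mu$ be the law $N(0,I/m)$ on a Euclidean space of
any finite dimension, let $\psi$ be $1$-Lipschitz, and let $r>0$.
\begin{enumerate}
\item The variance of $\psi$ is at most $1/m$, and
$\mu\{\psi\geq\mu(\psi)+r\}\leq e^{-mr^2/2}$. If $\mu(G)\geq1/2$, then
$\mu\{d(\cdot,G)\geq r\}\leq e^{-mr^2/2}$.
\item For every law $\nu$, we have
$\nu(\psi)\leq\mu(\psi)+\sqrt{2\KL(\nu\|\mu)/m}$.
\item A smooth positive probability density $F$ with respect to $\mu$ satisfies
$\mu(F\ln F)\leq\frac1{2m}\mu(\|\nabla F\|^2/F)$.
\item Let $X$ have a bounded density $F$ with respect to $\mu$, let $X'\sim\mu$
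be independent of $X$, and let $t>0$. Then $e^{-t}X+\sqrt{1-e^{-2t}}X'$ has a
smooth positive density $F_t$, and
$\mu(\|\nabla F_t\|^2/F_t)\leq\frac mt\mu(F\ln F)$.
\item Consider a $K\times K'$ matrix with independent $N(0,1/m)$ entries, where
$K\leq K'$. Its largest singular value has mean at most
$(\sqrt{K'}+\sqrt K)/\sqrt m$, and its smallest has mean at least
$(\sqrt{K'}-\sqrt K)/\sqrt m$.
\end{enumerate}
\end{prop}

In particular, $\E\|X\|\leq2$ if $X\sim\gamma^K$.

Suppose we are told about $km$ bits concerning such a matrix $X$. These bits may
come close to determining each row from the others, as happens if they describe
the sum of the rows. Our first lemma says that a Lipschitz function still cannot
tell a randomly chosen row from a fresh one. For $I\subset\{1,\dots,K\}$, let
$\E_I\phi(X)$ be the mean of $\phi$ when the rows of $X$ in $I$ are replaced by
independent samples from $\gamma$.

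\begin{lem}\label{lem:fresh}
(A random row looks fresh) Let $X\sim\gamma^K$ be independent of a random vector
$\omega$. Let $Z$ be any random variable with at most $e^{km}$ values. Let
$s,s'$ be uniform on $\{1,\dots,K\}$, with $(s,s')$ independent of
$(X,\omega,Z)$, and let $I=\{s,s'\}$. (The case $s=s'$ is allowed.) Let $\phi$
be a $1$-Lipschitz function of a $K\times m$ matrix that depends measurably on
$(\omega,Z,s,s')$. Then
\[
\E\,|\phi(X)-\E_I\phi(X)|\leq9\delta.
\]
\end{lem}

\begin{proof}
Let $t=\delta^2$ and $Y=e^{-t}X+\sqrt{1-e^{-2t}}X'$, where $X'\sim\gamma^K$ is
independent of everything else. Then
$\E\|X-Y\|\leq2t+2\sqrt{2t}\leq3\delta$. Setting rows to zero does not increase
the operator norm, so $\E_I\phi$ is also $1$-Lipschitz. It therefore suffices to
show that
\begin{equation}
\E\,|\phi(Y)-\E_I\phi(Y)|\leq3\delta.\label{eq:fresh-Y}
\end{equation}

Given $(\omega,Z)$, the matrix $X$ has a bounded density $F$ with respect to
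$\gamma^K$, and $Y$ has the density $F_t$. The quantity $\E\,\Ent(F)$ is the
mutual information between $X$ and $Z$ given $\omega$, so it is at most $km$.

Let $\kappa$ be the relative entropy, with respect to $\gamma^{|I|}$, of the law
of the rows of $Y$ in $I$, given the other rows of $Y$ and $(\omega,Z,s,s')$.
We apply Proposition \ref{prop:gauss}(3) to this conditional law, and write
$\nabla_r$ for the gradient in row $r$. Each $r$ lies in $I$ with probability at
most $2/K$, independently of $F$. Hence
\[
\E\kappa\leq\frac1{2m}\cdot\frac2K\,\E\sum_{r=1}^K
\gamma^K\!\left(\frac{\|\nabla_rF_t\|^2}{F_t}\right)
\overset{\text{Prop. \ref{prop:gauss}(4)}}{\leq}
\frac{\E\,\Ent(F)}{Kt}\leq\frac{km}{K\delta^2}=\delta^2m.
\]
As a function of the rows in $I$, the expression $|\phi-\E_I\phi|$ is
$1$-Lipschitz, and its Gaussian mean is at most $1/\sqrt m$ by Proposition
\ref{prop:gauss}(1). By Proposition \ref{prop:gauss}(2) and Jensen's inequality,
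the left side of \eqref{eq:fresh-Y} is at most
$1/\sqrt m+\sqrt{2\,\E\kappa/m}\leq3\delta$.
\end{proof}

Next, we look for a vector $a$ that appears typical to a given Lipschitz
function, but has prescribed inner products with the rows of a matrix $W$. For
$\psi:\R^m\to\R$, a $K\times m$ matrix $W$, a vector $v\in\R^K$ and a finite
list $\mathcal{C}$ of vectors in $\R^m$, let
\begin{equation}
\err(\psi,W,v,\mathcal{C}):=\min\Big\{1,\ \min_{a\in\mathcal{C},\,\|a\|\leq2}
\big[(\psi(a)-\gamma(\psi))_++\|Wa-\rho v\|\big]\Big\}.\label{eq:err}
\end{equation}
This is a $2$-Lipschitz function of $W$. In the lemma below, the error is of
order $\delta$, while the exponent in the failure probability does not depend on
$\delta$. This is what will let each node receive a constant fraction of $m$
bits between two moves of the adversary.

\begin{lem}\label{lem:plant}
(Planting a row) Fix a unit vector $v\in\R^K$, a $K\times m$ matrix $W'$ with
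$v^TW'=0$, and a family $\mathcal{H}$ of at most $2^{2b+2}$ functions on $\R^m$
that are $1$-Lipschitz. Let $W=W'+vw^T$, where $w\sim\gamma$. Let $\mathcal{C}$
be a list of $2^b$ further independent samples from $\gamma$. Then with
probability at least $1-e^{-m/50}$,
\[
\err(\psi,W,v,\mathcal{C})\leq(2+\|W\|)\delta\quad\text{for all }
\psi\in\mathcal{H}.
\]
\end{lem}

\begin{proof}
Fix $\psi\in\mathcal{H}$. Let $P$ be the orthogonal projection onto the row
space of $W'$, and let
\begin{align*}
R&:=\{a:\|a\|\leq2,\ \psi(a)\leq\gamma(\psi)+\delta,\ \|Pa\|\leq\delta\},\\
R_w&:=\{a\in R:|\langle a,w\rangle-\rho|\leq\delta\}.
\end{align*}
If $a\in R_w$, then
$\|Wa-\rho v\|\leq\delta+\|W'\|\delta\leq(1+\|W\|)\delta$. So we need to show
that $\mathcal{C}$ is very likely to meet $R_w$.

The mean of $\|Pa\|$ is at most $\sqrt{K/m}\leq\delta/2$. Proposition
\ref{prop:gauss}(1) then gives $\gamma(R)\geq1-3e^{-\delta^2m/8}$. Let $T$ be
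the set of multiples of $\delta/3$ in $[0,2\rho]$, so that $|T|\leq1/\delta$.
For $\tau\in T$ and $g\in\R^m$, let $\nu_{\tau,g}$ be the law
$N(\tau g,(1-\tau^2)I/m)$. Define
\[
G:=\{g:0.9\leq\|g\|\leq1.1,\text{ and }\nu_{\tau,g}(R)\geq3/4
\text{ for all }\tau\in T\}.
\]
The average of $\nu_{\tau,g}$ over $g\sim\gamma$ is $\gamma$. By Markov's
inequality, the second condition in $G$ fails with probability at most
$12\delta^{-1}e^{-\delta^2m/8}$. This is below $1/4$ since
$\delta^2m\geq4\delta^{-4}$. The first condition also fails with probability
below $1/4$, so $\gamma(G)\geq1/2$. The set $G$ does not depend on $w$. By
Proposition \ref{prop:gauss}(1), except with probability $e^{-m/32}$, there is a
$g\in G$ with $\|g-w\|\leq1/4$.

Suppose this is so. Then $\|w\|^2\leq2$ and
$1/2\leq\langle g,w\rangle\leq3/2$, so some $\tau\in T$ satisfies
$|\tau\langle g,w\rangle-\rho|\leq\delta/2$. Let $\nu=\nu_{\tau,g}$. Under
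$\nu$, the inner product $\langle a,w\rangle$ has mean
$\tau\langle g,w\rangle$ and variance at most $2/m$. Thus
$\nu(R_w)\geq3/4-8/(\delta^2m)\geq1/2$. Also,
\[
\KL(\nu\|\gamma)=\tfrac m2\big(\tau^2\|g\|^2-\tau^2-\ln(1-\tau^2)\big)
\leq\tau^2m\leq4\rho^2m.
\]
The data processing inequality gives
$\nu(R_w)\ln(1/\gamma(R_w))\leq\KL(\nu\|\gamma)+\ln2$, and so
\[
\gamma(R_w)\geq\tfrac14e^{-8\rho^2m}.
\]
Hence $2^b\gamma(R_w)\geq e^{m/400}$, and $\mathcal{C}$ misses $R_w$ with
probability at most $\exp(-e^{m/400})\leq e^{-m/32}$. Summing over
$\mathcal{H}$, the total probability of failure is at most
$2^{2b+3}e^{-m/32}\leq e^{-m/50}$.
\end{proof}

\section{The lower bound for deterministic protocols}

All our lower bounds come from the following statement, which does not refer to
any particular objective. Let $\mathcal{F}$ be the class of functions
$x\mapsto\|Bx-y\|$ on $\R^m$ with $\|B\|\leq1$, and let $\theta:=1/4000$.

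\begin{thm}\label{thm:core}
(Hard inputs) Let $n\geq2$ and $m\geq C_0k^{13}$. Consider a deterministic
protocol for inputs in $\mathcal{F}$ whose cost is at most $nmk/6000$. Then
there are $f_1,\dots,f_n\in\mathcal{F}$, with average $f$, such that:
\begin{enumerate}
\item[(i)] Some $x^\circ$ satisfies $\|x^\circ\|^2\leq8k$ and
$f(x^\circ)\leq\theta/(4\sqrt k)$.
\item[(ii)] The output $\hat x$ satisfies $\|\hat x\|>8\sqrt k$ or
$f(\hat x)\geq\theta/\sqrt k$.
\end{enumerate}
\end{thm}

\subsection{The inputs}

Let $\mathcal{N}$ be a finite subset of $\{A\in\R^{K\times m}:\|A\|\leq2\}$ that
comes within distance $\delta$ of every point of this set. All inputs will be
built from $\mathcal{N}$, so we need no measurability of the protocol. We split
the nodes into two groups.
\begin{itemize}
\item There are $N:=\lfloor n/2\rfloor$ \emph{workers}, and node $1$ is not one
of them. Worker $p$ holds $f_p(x)=\frac12\|\hat A_px\|$ for some
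$\hat A_p\in\mathcal{N}$.
\item The other nodes are \emph{guards}. They all hold the function
$d(\cdot,\mathcal{L})$, where $\mathcal{L}:=\{\hat W^Tu:u\in\R^K,\ u_{s_0}=1\}$
for some $\hat W\in\mathcal{N}$ and some index $s_0$.
\end{itemize}
These functions lie in $\mathcal{F}$, because $\mathcal{L}$ is an affine
subspace.

For a worker $p$ and a string $\pi$, let $S_p(\pi)\subset\mathcal{N}$ be the set
of matrices that are consistent with the view $\pi$. This means that at each
position of $\pi$ where $p$ is the sender, the matrix leads $p$ to send the bit
found there. When $S_p(\pi)\neq\emptyset$, let
\[
h_{p,\pi}(A):=d(A,S_p(\pi))\quad\text{for }A\in\R^{K\times m}.
\]

\begin{lem}\label{lem:swap}
(Exchanging inputs) Suppose the protocol has run for some steps and produced the
views $\pi_i$. If the matrix of each worker $p$ is replaced by any element of
$S_p(\pi_p)$, then these steps are unchanged. If the protocol has stopped, then
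the output is also unchanged.
\end{lem}

\begin{proof}
The first claim follows by induction on the steps from Definition
\ref{def:protocol}(a) and (b). The second follows from (c), since node $1$ is a
guard.
\end{proof}

\subsection{Description of the adversary}

The adversary keeps an ideal matrix $A_p^j$ for each worker. The actual input of
the worker is the nearest matrix that is consistent with its view. Ties below
are broken in a fixed order.

\begin{alg}\label{alg:adv}
(Adversary) Draw the following independently: matrices $W$ and $A_p^0$ (one for
each worker) from $\gamma^K$; indices $s_0,\dots,s_k$ uniformly from
$\{1,\dots,K\}$; and lists $\mathcal{C}_1,\dots,\mathcal{C}_k$, each of $2^b$
independent samples from $\gamma$. Let
$v_j:=(e_{s_{j-1}}-e_{s_j})/\sqrt2\in\R^K$, and let each $\pi_p^0$ be empty.
\begin{itemize}
\item[01] Let $\hat W\in\mathcal{N}$ be nearest to $W$. Give the guards the
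function defined by $(\hat W,s_0)$.
\item[02] For the phases $j=1,\dots,k$
\item[03] \quad Give each worker $p$ the matrix in $S_p(\pi_p^{j-1})$ nearest to
$A_p^{j-1}$.
\item[04] \quad Continue the protocol for $\lfloor Nb/8\rfloor$ steps, or until
it stops. Let $\pi_p^j$ be the resulting views.
\item[05] \quad Call $p$ \emph{light} in phase $j$ if $|\pi_p^j|\leq kb$ and
$|\pi_p^j|-|\pi_p^{j-1}|\leq b$.
\item[06] \quad If $p$ is not light, set $A_p^j=A_p^{j-1}$.
\item[07] \quad If $p$ is light, let
$\psi_{p,j}(a):=h_{p,\pi_p^j}(A_p^{j-1}[s_j\leftarrow a])$. Set
$A_p^j=A_p^{j-1}[s_j\leftarrow a]$, where $a\in\mathcal{C}_j$ attains the inner
minimum in $\err(\psi_{p,j},W,v_j,\mathcal{C}_j)$. (If no entry of
$\mathcal{C}_j$ has norm at most $2$, take the first entry.)
\item[08] End For
\item[09] Give each worker $p$ the matrix $\hat A_p\in S_p(\pi_p^k)$ nearest to
$A_p^k$.
\end{itemize}
\end{alg}

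By Lemma \ref{lem:swap}, the transcript is at all times that of a true run ofthe protocol on the current inputs. Since
$k\lfloor Nb/8\rfloor\geq nmk/6000$, the protocol has stopped by the end of line
4 in phase $k$. Its output $\hat x$ is also the output for the final inputs in
line 9. Each bit appears in two views, so each condition in line 5 fails for at
most $N/4$ workers. Therefore
\begin{equation}
\text{at least half of the workers are light in every phase.}\label{eq:half}
\end{equation}

We call the outcome of lines 6--7 the \emph{choice} of worker $p$ in phase $j$.
It is a position in $\mathcal{C}_j$ or the symbol ``none''. For $j\geq1$, note
that $s_j$ and $\mathcal{C}_j$ are not used before line 7 of phase $j$.

\subsection{Control of the errors}

Let $\mathcal{D}$ be the event that $s_0,\dots,s_k$ are distinct. On
$\mathcal{D}$, let $M_p$ be the $K\times K$ matrix whose row $s_j$ is
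$\rho v_j^T$ whenever $p$ is light in phase $j$, and whose other rows are zero.

\begin{prop}\label{prop:errors}
(The links are planted accurately) For each worker $p$,
\[
\E\big[\|\hat A_p\hat W^T-M_p\|\,1_{\mathcal{D}}\big]\leq200k\delta.
\]
\end{prop}

\begin{proof}
If $\mathcal{D}$ holds and $p$ is light in phase $j$, let
\[
\alpha_j:=|h_{p,\pi_p^j}(A_p^{j-1})-\gamma(\psi_{p,j})|\quad\text{and}\quad
\beta_j:=\err(\psi_{p,j},W,v_j,\mathcal{C}_j).
\]
Otherwise, let $\alpha_j=\beta_j=0$. By a \emph{truncated} view, we mean the view
itself if its length is at most $kb$, and a blank symbol if not. A truncated
view and at most $k$ choices together take at most
$2^{kb+1}(2^b+1)^k\leq e^{km}$ values. When the symbol is blank, the functions
$\phi$ below are taken to be zero.

\medskip\noindent\textbf{Claim 1: $\E\alpha_j\leq9\delta$.}

We apply Lemma \ref{lem:fresh} with $X=A_p^0$ and $s=s'=s_j$. Let $\omega$
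consist of all the lists and of $s_0,\dots,s_{j-1}$. Let $Z$ consist of the
truncated view $\pi_p^j$ and the choices of $p$ before phase $j$. Then $s_j$ is
independent of $(X,\omega,Z)$.

The matrix $A_p^{j-1}$ is obtained from $X$ by overwriting some rows in a way
determined by $(\omega,Z)$. Let $\phi$ be this overwriting followed by
$h_{p,\pi_p^j}$. It is $1$-Lipschitz. If $\mathcal{D}$ holds and $p$ is light,
then row $s_j$ is not among those overwritten, and so
$\alpha_j=|\phi(X)-\E_I\phi(X)|$. The claim follows.

\medskip\noindent\textbf{Claim 2: $\E\beta_j\leq24\delta$.}

We now apply Lemma \ref{lem:fresh} with $X=W$ and $(s,s')=(s_{j-1},s_j)$. Let
$\omega$ consist of $A_p^0$, all the lists, and $s_0,\dots,s_{j-2}$. Let $Z$
consist of the truncated view $\pi_p^{j-1}$ and the choices of $p$ before phase
$j-1$. These are determined before $s_{j-1}$ is first used, so $(s,s')$ is
independent of $(X,\omega,Z)$.

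The function $\psi_{p,j}$ also depends on the choice in phase $j-1$ and on the
bits of phase $j$. We take the worst case over both. Let $\mathcal{H}$ be the
family of all functions $a\mapsto h_{p,\pi}(A[s_j\leftarrow a])$ such that:
\begin{itemize}
\item $\pi$ extends $\pi_p^{j-1}$ by at most $b$ bits, and
$S_p(\pi)\neq\emptyset$.
\item $A$ is $A_p^{j-2}$, or $A_p^{j-2}[s_{j-1}\leftarrow a']$ for some
$a'\in\mathcal{C}_{j-1}$. (For $j=1$, we take only $A=A_p^0$.)
\end{itemize}
This family has at most $2^{2b+2}$ members, and it contains $\psi_{p,j}$ if $p$
is light in phase $j$. It is determined by $(\omega,Z,s,s')$ and does not
involve $\mathcal{C}_j$. Let
\[
\phi(\cdot):=\max_{\psi\in\mathcal{H}}\err(\psi,\cdot,v_j,\mathcal{C}_j).
\]
Then $\phi$ is $2$-Lipschitz and $\beta_j\leq\phi(W)$. Let $W^*$ be $W$ with
rows $s_{j-1}$ and $s_j$ replaced by fresh samples from $\gamma$. Lemma
\ref{lem:fresh} gives
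\[
\E\beta_j\leq\E\phi(W^*)+18\delta.
\]

The indices $s_{j-1}$ and $s_j$ coincide with probability $1/K$. When they
differ, we write $W^*=W'+v_jw^T$ with $w=(W^*)^Tv_j$. The sum and the difference
of the two fresh rows are independent. So, given $(v_j,W',\mathcal{H})$, the
vector $w$ and the entries of $\mathcal{C}_j$ are independent with law $\gamma$.
Since $W^*\sim\gamma^K$ and $\phi\leq1$, Lemma \ref{lem:plant} gives
\[
\E\phi(W^*)\leq(2+\E\|W^*\|)\delta+e^{-m/50}+1/K\leq6\delta.
\]
This proves the claim.

\medskip
We now add up the errors. Let
\[
e:=\|\hat W-W\|+d(A_p^0,\mathcal{N})+\|A_p^0W^T\|
+\sum_{j=1}^k(\alpha_j+\beta_j).
\]
Each of the first two terms has mean at most
$\delta+\E(\|W\|-2)_+\leq2\delta$. Restricting $A_p^0$ to the row space of $W$
and using Proposition \ref{prop:gauss}(5) shows that the third has mean at most
$2\sqrt{K/m}\,\E\|W\|\leq2\delta$. So $\E e\leq40k\delta$, and it remains to
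check that
\begin{equation}
\|\hat A_p\hat W^T-M_p\|\leq5e\quad\text{on }\mathcal{D}.\label{eq:5e}
\end{equation}
The left side is at most $5$, so we may assume that $e<1$. Then $\|W\|\leq3$,
and each $\beta_j$ of a light phase equals the inner minimum in \eqref{eq:err}.

The matrix given to $p$ in line 3 remains consistent with its view during line
4. So line 4 does not increase the distance from $A_p^{j-1}$ to the set of
consistent matrices. Line 7 increases this distance by at most
$\alpha_j+\beta_j$. Hence $\|\hat A_p-A_p^k\|\leq e$.

Next, a row of $A_p^kW^T-M_p$ that was planted in phase $j$ has norm at most
$\beta_j$, and the other rows are those of $A_p^0W^T$. Hence
$\|A_p^kW^T-M_p\|\leq e$. The left side of \eqref{eq:5e} is thus at most
\[
2\|\hat W-W\|+3\|\hat A_p-A_p^k\|+e\leq4e,
\]
where we used that the bound on $\|\hat A_p-A_p^k\|$ does not involve the first
term of $e$.
\end{proof}

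\begin{proof}[Proof of Theorem \ref{thm:core}]
Run Algorithm \ref{alg:adv}. Let $\hat W^Tu$, with $u_{s_0}=1$, be the
projection of $\hat x$ onto $\mathcal{L}$; if $u$ is not unique, take the one of
least norm. Let
\[
\eta:=\frac1N\sum_p\|\hat A_p\hat W^T-M_p\|.
\]
We claim that with positive probability all of the following hold.
\begin{enumerate}
\item[(a)] The event $\mathcal{D}$ occurs.
\item[(b)] The smallest singular value of $\hat W$ is at least $1/2$.
\item[(c)] If $\|u\|\leq20\sqrt k$, then $u_{s_k}\leq1/2$.
\item[(d)] $\eta\leq400k\delta=4\cdot10^{-6}/k$.
\end{enumerate}
Each of (a) and (b) fails with probability below $1/10$, by \eqref{eq:params}
and Proposition \ref{prop:gauss}(1) and (5). The index $s_k$ is independent of
$u$, and a vector of norm at most $20\sqrt k$ has at most $1600k$ entries above
$1/2$. So (c) fails with probability at most $1600k/K<1/10$. By Proposition
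\ref{prop:errors} and Markov's inequality, the probability that (a) holds and
(d) fails is at most $1/2$. This proves the claim, and we fix such an outcome.

Let $u^\circ$ be the indicator vector of $\{s_0,\dots,s_k\}$, and let
$x^\circ=\hat W^Tu^\circ\in\mathcal{L}$. Then $\|x^\circ\|^2\leq4(k+1)\leq8k$.
Since $M_pu^\circ=0$ for all $p$, we have
$f(x^\circ)\leq\eta\sqrt{2k}\leq\theta/(4\sqrt k)$. This is (i).

For (ii), suppose $\|\hat x\|\leq8\sqrt k$. The projection onto $\mathcal{L}$ is
nonexpansive and $d(0,\mathcal{L})\leq2$. So
$\|\hat W^Tu\|\leq8\sqrt k+2$, and (b) gives $\|u\|\leq20\sqrt k$. By the
Cauchy--Schwarz inequality,
\[
\frac1N\sum_p\|M_pu\|\overset{\eqref{eq:half}}{\geq}
\frac\rho{2\sqrt{2k}}\sum_{j=1}^k|u_{s_{j-1}}-u_{s_j}|
\overset{\text{(c)}}{\geq}\frac\rho{4\sqrt{2k}}\geq\frac1{600\sqrt k}.
\]
We pair each worker with a different guard. Since $\|\hat A_p\|\leq2$, the two
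functions of a pair add up at $\hat x$ to
$d(\hat x,\mathcal{L})+\frac12\|\hat A_p\hat x\|
\geq\frac12\|\hat A_p\hat W^Tu\|$. As $N\geq n/3$, we get
\[
f(\hat x)\geq\frac16\left(\frac1{600\sqrt k}-20\sqrt k\,\eta\right)
\overset{\text{(d)}}{\geq}\frac\theta{\sqrt k}.\qedhere
\]
\end{proof}

\subsection{Proofs of the lower bounds}

In each case, the nodes turn inputs $f_i\in\mathcal{F}$ into inputs of the given
protocol without communicating, and node $1$ rescales the output. This gives a
protocol of no larger cost, to which Theorem \ref{thm:core} applies if the cost
is at most $nmk/6000$. We show that the given protocol then fails.

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Let $k=\lfloor\theta/(6\sqrt\epsilon)\rfloor$ and $t=\theta/(16k^{3/2})$. We use
the $1$-Lipschitz inputs $tf_i(\cdot/t)$, and call the output $t\hat x$. Then
$\Phi(tx)=tf(x)+\frac12t^2\|x\|^2$ and $t\theta/\sqrt k=16kt^2$. Theorem
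\ref{thm:core} gives $\Phi(tx^\circ)\leq8kt^2$ and $\Phi(t\hat x)\geq16kt^2$.
The difference is at least $\theta^2/(32k^2)>\epsilon$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm:other}]
For (i), we use the same inputs with $k=\lfloor\theta/(4\epsilon)\rfloor$ and
$t=1/\sqrt{8k}$. Both $tx^\circ$ and the output $t\hat x$ lie in the unit ball.
So $\|\hat x\|\leq8\sqrt k$, and
$tf(\hat x)-tf(x^\circ)\geq3t\theta/(4\sqrt k)>\epsilon$.

For (ii), let $k=\lfloor\theta\sqrt{L/32}\rfloor$, $L'=32k^2/\theta^2\leq L$ and
$r=\theta/\sqrt k$, so that $L'r^2=32k$. Let $H(y)$ be $L'y^2/2$ for
$0\leq y\leq r$, and $L'r(y-r/2)$ for $y\geq r$. For $f_i\in\mathcal{F}$, the
function $H\circ f_i$ is convex, and its gradient is $L'$-Lipschitz and bounded
by $L'r\leq L$. Consider \eqref{eq:P} for these inputs. Since $H(y)\leq L'ry$,
we have $\Phi(x^\circ)\leq8k+4k=12k$. In particular, the minimizer has squared
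norm at most $24k$. On the other hand, Jensen's inequality gives
$\Phi(\hat x)\geq\min\{H(r),32k\}=16k$. The inputs
$x\mapsto H(f_i(\sqrt{24k}\,x))/(24k)$ are therefore admissible, have their
minimizer in the unit ball, and lead to an error of at least $1/6$.
\end{proof}

\section{Upper bounds}

\subsection{A matching deterministic protocol}

Primal-dual methods are known to solve \eqref{eq:P} in $O(1/\sqrt\epsilon)$
rounds \cite{CP11,LLZ20}. Rounding every message separately would cost a further
factor of $\log(1/\epsilon)$. We avoid it by rounding running sums, which is a
form of error feedback \cite{SCJ18}, and by sending differences; see
\cite{LKH22} for related ideas in the smooth case.

Let $k$ be a positive integer and $q:=1/\sqrt k$. Let $Q$ round to the nearest
point of the grid $(q/\sqrt m)\mathbb{Z}^m$, so that $\|Q(x)-x\|\leq q$. With a
prefix-free code for the integers, Jensen's inequality shows that
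\begin{equation}
\text{a grid vector $y$ can be sent with }O\big(m\log(2+\|y\|/q)\big)
\text{ bits.}\label{eq:code}
\end{equation}
We fix a shortest path tree rooted at node $1$. The following is the method of
Chambolle and Pock \cite{CP11} with rounded messages.

\begin{alg}\label{alg:pd}
(Primal-dual method with rounded sums) Let $g$ be convex and continuous on the
unit ball and $+\infty$ outside it. We want to minimize $g+f$. All vectors with
index $t\leq0$ are zero.
\begin{itemize}
\item[01] For $t=1,\dots,k$
\item[02] \quad Node $i$ forms $Y_{i,t}=Q(z_{i,t-1}+\sum_{r<t}z_{i,r})$.
\item[03] \quad The vectors $Y_{i,t}-2Y_{i,t-1}+Y_{i,t-2}$ are summed exactly up
the tree. Node $1$ recovers $\zeta_t=\frac1n\sum_i(Y_{i,t}-Y_{i,t-1})$.
\item[04] \quad Node $1$ finds
$x_t=\arg\min_x\,g(x)+\langle\zeta_t,x\rangle+2\|x-x_{t-1}\|^2$ and forms
$X_t=Q(\sum_{r\leq t}x_r)$.
\item[05] \quad The vector $X_t-2X_{t-1}+X_{t-2}$ is sent down the tree. Every
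node recovers $\xi_t=X_t-X_{t-1}$.
\item[06] \quad Node $i$ finds
$z_{i,t}=\arg\min_z\,f_i^*(z)-\langle\xi_t,z\rangle+2\|z-z_{i,t-1}\|^2$.
\item[07] End For
\item[08] Node $1$ outputs $\hat x=\frac1k\sum_tx_t$.
\end{itemize}
\end{alg}

\begin{prop}\label{prop:pd}
(Accuracy and cost) Algorithm \ref{alg:pd} sends $O(nmk\log(1+\Delta))$ bits,
and $(g+f)(\hat x)\leq\min(g+f)+13/k$.
\end{prop}

\begin{proof}
The domain of each conjugate $f_i^*$ lies in the unit ball. For
$\mathbf{z}=(z_1,\dots,z_n)$ with average $\bar z$, let
$\Lambda(x,\mathbf{z})=g(x)+\langle x,\bar z\rangle-\frac1n\sum_if_i^*(z_i)$.
Fix $x$ in the unit ball and $z_i$ in the domain of $f_i^*$, and let
\[
\Gamma_t:=\Lambda(x_t,\mathbf{z})-\Lambda(x,\mathbf{z}_t),\quad
a_t:=\|x_t-x_{t-1}\|,\quad
d_t^2:=\tfrac1n\textstyle\sum_i\|z_{i,t}-z_{i,t-1}\|^2.
\]
Strong convexity in line 4 gives
\[
g(x_t)-g(x)+\langle\zeta_t,x_t-x\rangle
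\leq2\|x-x_{t-1}\|^2-2\|x-x_t\|^2-2a_t^2,
\]
and line 6 gives a similar inequality. Adding these and summing over $t$, we get
\[
\sum_t\Gamma_t+2\sum_t(a_t^2+d_t^2)\leq4
+\sum_t\langle x_t-x,\bar z_t-\zeta_t\rangle
+\sum_t\langle\bar z_t-\bar z,\xi_t-x_t\rangle.
\]
By lines 2--5, we have $\|\sum_{r\leq t}(\bar z_r-\zeta_r)\|\leq d_t+q$ and
$\|\sum_{r\leq t}(\xi_r-x_r)\|\leq q$. Summation by parts bounds the last two
sums together by
\[
2(2+q)+2q+\sum_t\big[a_t(d_{t-1}+q)+d_tq\big]
\leq8+kq^2+\sum_t(a_t^2+d_t^2).
\]
Therefore
\begin{equation}
\sum_t\Gamma_t+\sum_t(a_t^2+d_t^2)\leq13.\label{eq:13}
\end{equation}
Take $x$ to be a minimizer of $g+f$ and $z_i\in\partial f_i(\hat x)$. By
convexity, $\frac1k\sum_t\Gamma_t\geq(g+f)(\hat x)-(g+f)(x)$, which gives the
accuracy.

Next, take $(x,\mathbf{z})$ to be a saddle point of $\Lambda$, which exists
since the $f_i$ are finite. Then $\Gamma_t\geq0$, so \eqref{eq:13} shows that
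the averages of $a_t$ and $d_t$ over $t$ are $O(q)$. The vector in line 5 has
norm at most $a_t+4q$. The vector of node $i$ in line 3 has norm at most
$2\|z_{i,t-1}-z_{i,t-2}\|+\|z_{i,t-2}-z_{i,t-3}\|+4q$, and it enters at most
$\Delta$ of the transmitted sums. So the $2(n-1)k$ messages have average norm
$O(\Delta q)$. The cost follows from \eqref{eq:code} and Jensen's inequality.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems \ref{thm:main} and
\ref{thm:other}]
For Theorem \ref{thm:other}(i), let $g$ be the indicator function of the unit
ball and $k=\lceil13/\epsilon\rceil$.

For Theorem \ref{thm:main}(ii), suppose all nodes know a ball of radius $R$ that
contains the minimizer $x^*$. At the start this is the unit ball. After
rescaling, Proposition \ref{prop:pd} with $k=\lceil416/R\rceil$ finds a point
$\hat x$ in this ball with accuracy $13R/k\leq R^2/32$. Strong convexity gives
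$\|\hat x-x^*\|\leq R/4$. Node $1$ now describes $\hat x$ to within $R/4$ to all
nodes, using $O(nm)$ bits. They then know a ball of radius $R/2$ that contains
$x^*$. We stop after the first stage with $R^2/32\leq\epsilon$. The values of
$k$ add up to $O(1/\sqrt\epsilon)$.
\end{proof}

\subsection{Broadcasting and randomization}\label{subsec:escape}

In a \emph{broadcast protocol}, each bit is heard by every node but is counted
only once. All nodes can then follow the iterate, and only a node whose affine
model is poor needs to send a vector. The proof of the next result adapts the
analysis of dual coordinate ascent in \cite{SZ13}, with an election of the
sender as in \cite{BLG15}, and is left to the appendix.

\begin{prop}\label{prop:broadcast}
(A greedy Dykstra's algorithm) For $\epsilon\in(0,1/2]$, a deterministic
broadcast protocol solves \eqref{eq:P} to accuracy $\epsilon$ with
\[
O\big((n\log(1/\epsilon)+1/\epsilon)(m\log(1/\epsilon)+n)\big)
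\]
bits. It uses only the values and subgradients of the $f_i$.
\end{prop}

\begin{rem}
(Random sampling) Suppose the nodes share a random seed. Node $1$ can run the
stochastic subgradient method, which reaches expected accuracy $\epsilon$ with
$O(1/\epsilon)$ sampled subgradients \cite{LSB12}. The iterates are bounded, so
rounding the query points and the subgradients to within $\epsilon$ adds only
$O(\epsilon)$ to the error. This takes
$O(\Delta m\epsilon^{-1}\log(1/\epsilon))$ bits along the edges. On a star with
$n\geq1/\epsilon$ nodes, and with $m$ as in Theorem \ref{thm:main}(i),
determinism thus costs a factor of at least order
$\epsilon^{-1/2}/\log(1/\epsilon)$. This remains so if the answer has to be
delivered to every node.
\end{rem}

\section{Conclusion}

Partial messages let a node go on computing while data is in transit, but in
high dimension they cannot bring the total traffic of a deterministic algorithm
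for \eqref{eq:P} below order $nm/\sqrt\epsilon$. In particular, on a graph with
$O(n)$ edges of bounded bandwidth, such an algorithm takes time
$\Omega(m/\sqrt\epsilon)$ however fast the nodes compute.

Three questions remain. We do not know whether the lower bound persists down to
dimensions of order $1/\sqrt\epsilon$, or whether the factor $\log(1+\Delta)$ is
needed. Also, Algorithm \ref{alg:pd} is synchronous and uses a fixed tree. It
would be good to know how close one can come to its cost while keeping the
asynchronous operation and the time-varying graphs of \cite{Pan18b}.

\appendix

\section{Further proofs}

\begin{proof}[Proof of Proposition \ref{prop:broadcast}]
As in \cite{Pan18b}, node $i$ keeps one affine minorant
$\ell_i(x)=\langle z_i,x\rangle-c_i$ of $f_i$. It starts with a linearization at
the origin. Let $q=\epsilon/32$. Node $i$ broadcasts $z_i$ to within $q$ at the
start and after each change. Since $\|z_i\|\leq1$, this takes
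$O(m\log(1/\epsilon))$ bits. So all nodes know a common point $y$ with
$\|y+\bar z\|\leq q$. Let
\[
G_i:=f_i(y)-\ell_i(y)\quad\text{and}\quad
D:=\tfrac1n\textstyle\sum_ic_i+\tfrac12\|\bar z\|^2.
\]
The number $-D$ is the minimum of $\frac1n\sum_i\ell_i+\frac12\|\cdot\|^2$.
Hence
\begin{equation}
0\leq D+\min\Phi\leq D+\Phi(y)
=\tfrac1n\textstyle\sum_iG_i+\tfrac12\|y+\bar z\|^2.\label{eq:gap}
\end{equation}

We go through the thresholds $\lambda=2,1,\frac12,\dots$, ending with the first
one that is at most $\epsilon/2$. At the start, every $G_i$ is at most $4$. For
the current threshold, we repeat the following. Each node broadcasts one bit to
say whether $G_i>\lambda$. If no node has $G_i>\lambda$, we move to the next
threshold. Otherwise, the first such node takes a linearization $\ell$ of $f_i$
at $y$, with slope $z$. It replaces $\ell_i$ by $(1-\sigma)\ell_i+\sigma\ell$,
where $\sigma=\min\{1,n\lambda/8\}$. This changes $D$ by
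\[
\frac\sigma n\big(-G_i+\langle y+\bar z,z-z_i\rangle\big)
+\frac{\sigma^2}{2n^2}\|z-z_i\|^2
\leq-\frac\sigma n\Big(\lambda-2q-\frac{2\sigma}n\Big)
\leq-\frac{\sigma\lambda}{2n}.
\]
When the threshold $\lambda$ is first used, all $G_i$ are at most $2\lambda$, so
$D+\min\Phi\leq3\lambda$ by \eqref{eq:gap}. There are therefore at most
$6n/\sigma=O(n+1/\lambda)$ updates for this threshold, and
$O(n\log(1/\epsilon)+1/\epsilon)$ updates in all. This gives the stated number
of bits. At the end, \eqref{eq:gap} gives
$\Phi(y)-\min\Phi\leq\epsilon/2+q^2/2\leq\epsilon$.
\end{proof}

\begin{thebibliography}{KBGF24}

\bibitem[AS15]{AS15} Y. Arjevani and O. Shamir, \emph{Communication complexity
of distributed convex learning and optimization}, NeurIPS, 2015.

\bibitem[BGL14]{BGL14} D. Bakry, I. Gentil, and M. Ledoux, \emph{Analysis and
geometry of Markov diffusion operators}, Springer, 2014.

\bibitem[BLG$^+$15]{BLG15} A. Bellet, Y. Liang, A.B. Garakani, M.-F. Balcan, and
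F. Sha, \emph{A distributed Frank-Wolfe algorithm for communication-efficient
sparse learning}, SIAM International Conference on Data Mining, 2015.

\bibitem[CMR26]{CMR26} L. Condat, A. Maranjyan, and P. Richt\'arik,
\emph{BiCoLoR: Communication-efficient optimization with bidirectional
compression and local training}, arXiv:2601.12400, 2026.

\bibitem[CP11]{CP11} A. Chambolle and T. Pock, \emph{A first-order primal-dual
algorithm for convex problems with applications to imaging}, J. Math. Imaging
Vision \textbf{40} (2011), 120--145.

\bibitem[GLP$^+$24]{GLP24} M. Ghadiri, Y.T. Lee, S. Padmanabhan, W. Swartworth,
D.P. Woodruff, and G. Ye, \emph{Improving the bit complexity of communication
for distributed convex optimization}, STOC, 2024.

\bibitem[HHY23]{HHY23} Y. He, X. Huang, and K. Yuan, \emph{Unbiased compression
saves communication in distributed optimization: When and how much?}, NeurIPS,
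2023.

\bibitem[KA21]{KA21} J.H. Korhonen and D. Alistarh, \emph{Towards tight
communication lower bounds for distributed optimisation}, NeurIPS, 2021.

\bibitem[KBGF24]{KBGF24} D. Kovalev, E. Borodich, A. Gasnikov, and
D. Feoktistov, \emph{Lower bounds and optimal algorithms for non-smooth convex
decentralized optimization over time-varying networks}, NeurIPS, 2024.

\bibitem[Led01]{Led01} M. Ledoux, \emph{The concentration of measure
phenomenon}, American Mathematical Society, 2001.

\bibitem[LKH22]{LKH22} C.-Y. Lin, V. Kostina, and B. Hassibi,
\emph{Differentially quantized gradient methods}, IEEE Trans. Inform. Theory
\textbf{68} (2022).

\bibitem[LLZ20]{LLZ20} G. Lan, S. Lee, and Y. Zhou,
\emph{Communication-efficient algorithms for decentralized and stochastic
optimization}, Math. Program. \textbf{180} (2020), 237--284.

\bibitem[LSB12]{LSB12} S. Lacoste-Julien, M. Schmidt, and F. Bach, \emph{A
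simpler approach to obtaining an $O(1/t)$ convergence rate for the projected
stochastic subgradient method}, arXiv:1212.2002, 2012.

\bibitem[NY83]{NY83} A.S. Nemirovski and D.B. Yudin, \emph{Problem complexity
and method efficiency in optimization}, Wiley, 1983.

\bibitem[Pan18a]{Pan18a} C.H.J. Pang, \emph{Distributed deterministic
asynchronous algorithms in time-varying graphs through Dykstra splitting},
arXiv:1804.11223, 2018.

\bibitem[Pan18b]{Pan18b} C.H.J. Pang, \emph{Subdifferentiable functions and
partial data communication in a distributed deterministic asynchronous Dykstra's
algorithm}, arXiv:1806.07734, 2018.

\bibitem[Pan18c]{Pan18c} C.H.J. Pang, \emph{Linear and sublinear convergence
rates for a subdifferentiable distributed deterministic asynchronous Dykstra's
algorithm}, arXiv:1807.00110, 2018.

\bibitem[RM99]{RM99} R. Raz and P. McKenzie, \emph{Separation of the monotone NC
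hierarchy}, Combinatorica \textbf{19} (1999), 403--435.

\bibitem[SBB$^+$18]{SBB18} K. Scaman, F. Bach, S. Bubeck, Y.T. Lee, and
L. Massouli\'e, \emph{Optimal algorithms for non-smooth distributed optimization
in networks}, NeurIPS, 2018.

\bibitem[SCJ18]{SCJ18} S.U. Stich, J.-B. Cordonnier, and M. Jaggi,
\emph{Sparsified SGD with memory}, NeurIPS, 2018.

\bibitem[SZ13]{SZ13} S. Shalev-Shwartz and T. Zhang, \emph{Stochastic dual
coordinate ascent methods for regularized loss minimization}, J. Mach. Learn.
Res. \textbf{14} (2013), 567--599.

\bibitem[TL87]{TL87} J.N. Tsitsiklis and Z.-Q. Luo, \emph{Communication
complexity of convex optimization}, J. Complexity \textbf{3} (1987), 231--243.

\bibitem[Ver12]{Ver12} R. Vershynin, \emph{Introduction to the non-asymptotic
analysis of random matrices}, Compressed Sensing, Cambridge University Press,
2012, pp. 210--268.

\bibitem[VWW20]{VWW20} S.S. Vempala, R. Wang, and D.P. Woodruff, \emph{The
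communication complexity of optimization}, SODA, 2020.

\bibitem[WS16]{WS16} B. Woodworth and N. Srebro, \emph{Tight complexity bounds
for optimizing composite objectives}, NeurIPS, 2016.

\end{thebibliography}
\end{document}
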